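# Limits of Privacy Recovery in Partial-Sharing Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under partial sharing, agents transmit only $L'$ of the $L$ entries of each update. This paper determines, up to a term linear in the number $r$ of honest agents, how large $L'$ can be if their input signals are to become private again after a one-time leak. The setting is distributed LMS with tapped-delay-line regressors and exact aggregation of the shared entries. First, suppose that $L'\ge (L+9r)/2$ in every round and that the data have a joint density. Then, for every schedule and aggregation protocol, a leak of $7r$ rounds lets an honest-but-curious adversary determine more than three eighths of the samples in every window of length $L+7r-1$, forever. Second, we construct a schedule for $L/2\le L'<L/2+r$. With white Gaussian data, a small step size, and a protocol that reveals only the aggregate, it is mean-square stable and returns the adversary's mean squared error to the prior variance. For $L\gg r$, a per-round saving of about one half is therefore necessary and sufficient. Lastly, we find the exact threshold for unit circular shifts, which always fail once $L'\ge2r$.**

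***Index Terms*—Distributed learning, lower bounds, matrix completion, partial sharing, privacy.**

## I. Introduction

Agents that learn a common model must economize on communication and protect their measurements. Cryptographic aggregation [1], correlated noise injection [2], and state decomposition [3] conceal individual contributions while an average is computed. Partial sharing [4] reduces the number of entries sent. Gogineni, Moradi, Venkategowda, and Werner [5] combine the last three ideas in their partial-sharing private distributed learning (PPDL) algorithms. They identify the input signal as the sensitive quantity and evaluate the mean squared error (MSE) of an honest-but-curious (HBC) agent within one consensus run.

No consensus protocol can hide its own output, so the sequence of aggregates limits every improvement of this approach. Elkordy et al. [6] bound the leakage of an aggregate for independent samples, under regularity conditions on the gradients. Multi-round attacks exploit varying participation [7] or network topology [8], [9], and gradient inversion for time series has been studied empirically [10]. Recent work finds that partial communication reduces the cost of differential privacy [11] and the visible part of a data Jacobian [12]. These works do not determine how many entries must be withheld.

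The model of [5] makes this question concrete. Its regressors are delay lines, so each sample enters $L$ consecutive updates. The aggregates are then entries of a single low-rank matrix, and the sharing schedule selects which entries are published. Uniqueness of low-rank completion is understood for staircase patterns [13], and algebraic criteria exist for general patterns [14], [15]. The closest degree conditions are due to Garamvölgyi et al. [16]. In rank $r$, they require about half of each row for large positive semidefinite matrices, or connectivity of order $r^3$ for rectangular matrices. Neither applies here, since the matrix is not symmetric and a schedule may leave columns almost empty.

This paper asks whether privacy returns after the data have been exposed once, a requirement borrowed from post-compromise security [17]. For white Gaussian data, a small step size, and ideal aggregation, we prove that the largest per-round budget that allows recovery satisfies

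$$\min\Big\{L,\ \Big\lfloor\frac{L-1}{2}\Big\rfloor+r\Big\}\ \le\ L'_{\max}\ <\ \frac{L+9r}{2}. \tag{1}$$

Thus $L'_{\max}=L/2+\Theta(r)$ for $L\ge 2r\ge4$. The impossibility result holds for all data with a joint density and all exact aggregation protocols. By comparison, shifting a mask by one position per round supports at most $2r-1$ entries.

Section II formulates the problem, and Section III describes the schedules. Sections IV and V analyze learning and privacy. Section VI evaluates the bounds, and Section VII concludes.

*Mathematical notation:* Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf Y\|_s=(\mathrm E\|\mathbf Y\|^s)^{1/s}$. Vectors in $\mathbb R^d$ are in general position if any $d$ or fewer are linearly independent. Positive constants $c,C$ may depend on the dimensions, variances, and schedule, but not on time or step size.

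## II. Background and Problem Formulation

In round $n\ge1$, agent $k\in\{1,\dots,K\}$ observes

$$y_{k,n}=\mathbf x_{k,n}^{\mathsf T}\mathbf w^\star+\nu_{k,n},\qquad \mathbf x_{k,n}=[x_{k,n},\dots,x_{k,n-L+1}]^{\mathsf T}.$$

A *schedule* is a deterministic sequence of sets $\mathcal S_n\subseteq\{0,\dots,L-1\}$, known to all agents, with diagonal selection matrices $\mathbf S_n$. From a deterministic $\mathbf w_1$, the network computes

$$\mathbf w_{n+1}=\mathbf w_n+\mu\,\mathbf S_n\sum_{k=1}^K\mathbf x_{k,n}e_{k,n},\qquad e_{k,n}=y_{k,n}-\mathbf x_{k,n}^{\mathsf T}\mathbf w_n, \tag{2}$$

with $\mu>0$. We write $\tilde{\mathbf w}_n=\mathbf w^\star-\mathbf w_n$.

PPDL moves its mask within each consensus run. Its limit under exact consensus is therefore (2) with $\mathbf S_n=\mathbf I$. Keeping the mask fixed during a run costs the same $L'$ entries per consensus iteration and gives (2) with $|\mathcal S_n|=L'$.

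### A. Adversary and Privacy Metric

Agents $1,\dots,r$ are honest, where $1\le r<K$, and the others form an HBC coalition. A single HBC agent corresponds to $r=K-1$. Define

$$\boldsymbol\xi_t=[x_{1,t},\dots,x_{r,t}]^{\mathsf T},\qquad \mathbf e_n=[e_{1,n},\dots,e_{r,n}]^{\mathsf T},\qquad \mathbf z_n=(\boldsymbol\xi_n,\mathbf e_n).$$

The adversary's view $\mathcal V$ contains its own data, all iterates $\mathbf w_n$, and the fixed vector $\mathbf w^\star$. It also contains a one-time leak of all $\boldsymbol\xi_t$ and $\mathbf e_n$ up to a time $n_0\ge7r$. Apart from the leak and $\mathbf w^\star$, which our attacks do not use, every protocol computing (2) reveals this much. An *ideal* protocol reveals nothing more.

We apply the MSE metric of [5] to the input samples:

$$\mathcal E_{k,t}=\mathrm E\big[(x_{k,t}-\mathrm E[x_{k,t}\mid\mathcal V])^2\big].$$

A schedule *restores privacy* if $\mathcal E_{k,t}/\mathrm{Var}(x_{k,t})\to1$ as $t\to\infty$, for every $k\le r$ and every $n_0$. The leak is needed to make this metric informative. For independent symmetric data, negating all data of one agent leaves (2) unchanged, so a single hidden sign would otherwise give maximal MSE.

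We use the following assumptions, the second of which implies the first.

**A1:** Every finite family of the variables $x_{k,t},\nu_{k,n}$ has a joint density.

**A2:** These variables are independent zero-mean Gaussians with positive variances $\sigma^2_{x,k}$ and $\sigma^2_{\nu,k}$.

### B. The Sharing Graph

After subtracting its own terms from (2), the adversary obtains

$$g_{n,t}=\mathbf e_n^{\mathsf T}\boldsymbol\xi_t\qquad\text{whenever } n-t\in\mathcal S_n. \tag{3}$$

Conversely, these numbers and its own data determine the iterates. We call rounds $n$ *rows* and sample times $t$ *columns*, and join $n$ to $t$ when $n-t\in\mathcal S_n$. A row or column is *known* if its vector is almost surely a measurable function of $\mathcal V$.

For fixed inputs, the map from noises to errors is triangular with unit Jacobian. Under A1, every finite family of the $\boldsymbol\xi_t,\mathbf e_n$ therefore has a density and is almost surely in general position. Solving $r$ equations from (3) gives the *peeling rule*: a row or column with $r$ known neighbors is known.

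## III. Partial-Sharing Strategies

Call a round $a\ge L$ a *hinge* if at most $r-1$ columns are adjacent both to a row $n\le a$ and to a row $n\ge a+r$. In a periodic schedule, a hinge recurs in every period. Section V shows that recurring hinges restore privacy.

### A. Unit Circular Shift

This schedule is $\mathcal S_n=\mathcal S_0+n \pmod L$, with $|\mathcal S_0|=L'\ge1$. It applies the coordinated shift rule of [5], with unit step, once per round.

### B. Hold-and-Switch Sharing

For $L/2\le L'\le L$, we propose alternating slowly between two masks.

> **Algorithm 1: Hold-and-switch sharing.** In round $n$:
> 1. If $\lceil n/L\rceil$ is odd, select the oldest taps, $\mathcal S_n=\{L-L',\dots,L-1\}$.
> 2. Otherwise select the newest taps, $\mathcal S_n=\{0,\dots,L'-1\}$.
> 3. Aggregate the selected entries and update by (2).

Every tap is selected in each period of $2L$ rounds. Let $a$ be an odd multiple of $L$. Rows $n\le a$ meet only columns $t\le a-L+L'$. Rows $n\ge a+r$ meet only columns with $t>a$ or $t\ge a+r-L'+1$. At most $\max\{0,2L'-L-r\}$ columns are met by both groups. Hence

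$$a\text{ is a hinge whenever } L'<L/2+r. \tag{4}$$

## IV. Learning Performance Analysis

We first check that both schedules learn. The proof uses standard averaging for finitely dependent regressors (cf. [18]). We include it because successive regressors cannot be treated as independent here.

*Theorem 1:* Let A2 hold, and let a periodic schedule select every tap in each period. There is $\mu_0>0$ such that, for $0<\mu\le\mu_0$,

$$\|\tilde{\mathbf w}_n\|_4^2\le C\big(e^{-c\mu n}\|\tilde{\mathbf w}_1\|^2+\mu\big). \tag{5}$$

*Proof:* Put $\mathbf Y_n=\sum_k\mathbf x_{k,n}\mathbf x_{k,n}^{\mathsf T}$, so that $\mathrm E\mathbf Y_n=\sigma^2\mathbf I$ with $\sigma^2=\sum_k\sigma_{x,k}^2$. Let $\boldsymbol\Gamma_{n,m}$ be the time-ordered product of $\mathbf I-\mu\mathbf S_j\mathbf Y_j$ over $m\le j<n$. Then

$$\tilde{\mathbf w}_n=\boldsymbol\Gamma_{n,1}\tilde{\mathbf w}_1-\mu\sum_{m<n}\sum_k\boldsymbol\Gamma_{n,m+1}\mathbf S_m\mathbf x_{k,m}\nu_{k,m}. \tag{6}$$

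Divide time into segments of $d\ge L$ periods, and let $\mathbf M=\sum_j\mathbf S_j\mathbf Y_j$ over one segment. Its mean is diagonal and at least $d\sigma^2\mathbf I$. The summands are finitely dependent and have all moments, so $\|\mathbf M-\mathrm E\mathbf M\|_{16}=O(\sqrt d)$. Fix $d$ so that this is at most $d\sigma^2/2$.

The product over one segment is $\mathbf I-\mu\mathbf M+O(\mu^2)$ in $\|\cdot\|_{16}$. For small $\mu$, its norm is thus at most $1-c\mu$. The products over odd segments are independent, as are those over even segments. Hölder's inequality, applied to these two groups and the incomplete end segments, gives

$$\|\boldsymbol\Gamma_{n,1}\|_4\le Ce^{-c\mu n},\qquad \|\boldsymbol\Gamma_{n,m+1}\mathbf S_m\mathbf x_{k,m}\|_4\le Ce^{-c\mu(n-m)}.$$

Given the inputs, the noise term in (6) is a centered Gaussian vector. Its conditional fourth moment is at most three times the squared trace of its covariance. That trace has $\|\cdot\|_2$ norm at most $C\mu^2\sum_{j\ge0}e^{-2c\mu j}=O(\mu)$, which proves (5). ■

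## V. Privacy Analysis

### A. A Lower Bound on Communication Savings

Peeling alone can stall, because unknown rows may avoid the known columns. The following lemma recovers several rows at once. Its passage from tangent spaces to uniqueness follows Connelly [19] (see also [15]). Evaluating a Jacobian at coincident vectors is also a familiar device in rigidity theory [16].

*Lemma 1:* Let A1 hold. Let $\mathcal B$ and $\mathcal U$ be disjoint finite sets of rows, with all rows of $\mathcal B$ known. Let $\mathcal C$ be a finite set of columns and $\pi:\mathcal U\to\mathcal B$ an injection. Suppose that

1. every column in $\mathcal C$ has at least $r$ neighbors in $\mathcal U$;
2. for every $n\in\mathcal U$, the rows $n$ and $\pi(n)$ have at least $r+1$ common neighbors in $\mathcal C$.

Then all rows of $\mathcal U$ are known.

*Proof:* Consider only edges between $\mathcal B\cup\mathcal U$ and $\mathcal C$. Let $\boldsymbol\theta=(\mathbf e_{\mathcal B},\mathbf e_{\mathcal U},\boldsymbol\xi_{\mathcal C})$, and let $f(\boldsymbol\theta)$ list $\mathbf e_{\mathcal B}$ and the products (3) on these edges. For fixed numbers $\gamma_t$, consider the linear system

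$$\boldsymbol\alpha_n^{\mathsf T}\boldsymbol\xi_t+\zeta_n\gamma_t+\mathbf e_n^{\mathsf T}\boldsymbol\beta_t=0\quad\text{on every edge }(n,t), \tag{7}$$

in the unknowns $\boldsymbol\alpha_n,\boldsymbol\beta_t\in\mathbb R^r$ and $\zeta_n\in\mathbb R$, with $\boldsymbol\alpha_n=\mathbf 0$ and $\zeta_n=0$ for $n\in\mathcal B$.

First choose a special point. Take $\mathbf e_{\mathcal B}$ in general position, set $\mathbf e_n=\mathbf e_{\pi(n)}$ for $n\in\mathcal U$, and take the vectors $(\boldsymbol\xi_t,\gamma_t)\in\mathbb R^{r+1}$ in general position. Subtracting the equations for $n$ and $\pi(n)$ on $r+1$ common columns gives $\boldsymbol\alpha_n=\mathbf 0$ and $\zeta_n=0$. Condition 1 and the injectivity of $\pi$ then give $\boldsymbol\beta_t=\mathbf 0$.

Keep these $\gamma_t$. Some minor certifying full column rank of (7) is a nonzero polynomial in $\boldsymbol\theta$. Hence (7) has only the zero solution for almost every $\boldsymbol\theta$.

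We next use generic smoothness [20, Lecture 14]. For a complex polynomial map $f$ and all $\boldsymbol\theta$ outside a proper algebraic set, the range of $df(\boldsymbol\theta)$ is the tangent space at $f(\boldsymbol\theta)$ of the Zariski closure of the image. Thus, for almost every real $\boldsymbol\theta$ and every real $\boldsymbol\theta'$ with $f(\boldsymbol\theta')=f(\boldsymbol\theta)$,

$$\operatorname{range}df(\boldsymbol\theta')\subseteq\operatorname{range}df(\boldsymbol\theta).$$

Fix $\mathbf u\in\mathbb R^r$. Apply $df(\boldsymbol\theta')$ to the direction that changes each $\boldsymbol\xi'_t$ by $\gamma_t\mathbf u$ and fixes the rows. The inclusion provides $\boldsymbol\alpha_n,\boldsymbol\beta_t$, with $\boldsymbol\alpha_n=\mathbf 0$ on $\mathcal B$, such that

$$\gamma_t\,\mathbf u^{\mathsf T}\mathbf e'_n=\boldsymbol\alpha_n^{\mathsf T}\boldsymbol\xi_t+\mathbf e_n^{\mathsf T}\boldsymbol\beta_t.$$

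Since $\mathbf e'_{\mathcal B}=\mathbf e_{\mathcal B}$, the values $\boldsymbol\alpha_n$, $\zeta_n=\mathbf u^{\mathsf T}(\mathbf e_n-\mathbf e'_n)$, and $\boldsymbol\beta_t-\gamma_t\mathbf u$ solve (7). So $\zeta_n=0$ for every $\mathbf u$, and $\mathbf e'_{\mathcal U}=\mathbf e_{\mathcal U}$. Outside a null set, $\mathbf e_{\mathcal U}$ is therefore a semialgebraic, hence measurable, function of $f(\boldsymbol\theta)$. The lemma follows because $\boldsymbol\theta$ has a density. ■

*Theorem 2:* Let A1 hold, and let $|\mathcal S_n|\ge L'\ge(L+9r)/2$ for all $n$. Among any $N=L+7r-1$ consecutive columns, more than $3N/8$ are known.

*Proof:* We claim that every window of $7r$ consecutive rows contains fewer than $2r$ unknown rows. The first window is known from the leak. In the first window that violates the claim, there is a set $\mathcal U$ of exactly $2r$ unknown rows and a set $\mathcal B$ of $5r$ known rows. Their neighbors lie among $N$ consecutive columns.

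Let $\mathcal D$ consist of those columns, among the $N$, with fewer than $r$ neighbors in $\mathcal B$. The others are known by peeling. Each row of $\mathcal U$ has at most $r-1$ known neighbors, so it misses at most

$$h=|\mathcal D|-L'+r-1\ \ge 0$$

columns of $\mathcal D$. On the other hand, each row of $\mathcal B$ has at least

$$L'-(N-|\mathcal D|)=h+2L'-N-r+1\ \ge\ h+r+2 \tag{8}$$

neighbors in $\mathcal D$.

Let $\mathcal C\subseteq\mathcal D$ contain the columns with at least $r$ neighbors in $\mathcal U$. Each column of $\mathcal D\setminus\mathcal C$ is missed by more than $r$ rows of $\mathcal U$. There are at most $2rh$ misses in total, so $|\mathcal D\setminus\mathcal C|\le2h$.

Fix $n\in\mathcal U$, and let $\mathcal M_n$ contain the columns of $\mathcal D$ that lie outside $\mathcal C$ or are missed by $n$. Then $|\mathcal M_n|\le3h$, and at most $3h(r-1)$ edges join $\mathcal M_n$ to $\mathcal B$. By (8), a row of $\mathcal B$ sharing at most $r$ columns of $\mathcal C$ with $n$ has at least $h+2$ neighbors in $\mathcal M_n$. There are consequently fewer than $3r$ such rows.

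Every $n\in\mathcal U$ thus shares at least $r+1$ columns of $\mathcal C$ with each of more than $2r$ rows of $\mathcal B$. Distinct partners $\pi(n)$ can be chosen greedily. Lemma 1 then makes $\mathcal U$ known, a contradiction that proves the claim.

Finally, any $N$ consecutive columns correspond to a window of $7r$ rows. Choose $5r$ known rows in it, and let $N_0$ columns have at least $r$ neighbors among them. These columns are known. Counting edges gives $5rL'\le5rN_0+r(N-N_0)$. Since $L'>N/2$, we obtain $N_0\ge(5L'-N)/4>3N/8$. ■

*Remark 1:* The proof uses only $\mathbf e_1,\dots,\mathbf e_{7r}$ from the leak. Given the aggregates, $7r^2$ real numbers therefore determine a positive fraction of every honest agent's infinite input stream.

### B. Privacy Recovery Through Hinges

A hinge permits a rank-one change of coordinates of all later data. Such a change usually distorts the covariance, and an adversary with a long record could detect it. We show that $r^2$ hinges can be combined into an exact reflection.

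Let $\mathbf R=\mathbf I-2\mathbf q\mathbf q^{\mathsf T}$ with $\|\mathbf q\|=1$. It acts on a configuration by multiplying every $\boldsymbol\xi_t$ and $\mathbf e_n$.

*Lemma 2:* Consider a periodic schedule with a hinge. There exist an interval $\mathcal I$ of whole periods, a nonempty $\mathbf R$-invariant open set $\mathcal O$ of configurations $\mathbf z=(\mathbf z_n)_{n\in\mathcal I}$, and a smooth involution $\iota$ of $\mathcal O$ commuting with $\mathbf R$, such that

1. $\iota$ preserves (3) on all edges within $\mathcal I$;
2. $\iota$ fixes the first $L$ of the $\mathbf z_n$ and multiplies the last $L$ by $\mathbf R$.

*Proof:* Choose $J=r^2$ hinges $a_1<\dots<a_J$, more than $2L+r$ apart from each other and from the ends of $\mathcal I$. Enlarge the set of common columns of hinge $i$ to a set $\mathcal C_i$ of exactly $r-1$ columns in $(a_i-L,a_i+r)$.

Let $\mathbf u_i$ be the generalized cross product of $\mathbf e_{a_i+1},\dots,\mathbf e_{a_i+r-1}$, and $\mathbf v_i$ that of the $\boldsymbol\xi_t$ with $t\in\mathcal C_i$. Both equal $1$ if $r=1$. For $\mathbf s\in\mathbb R^J$, put

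$$\mathbf H_i=\mathbf I+s_i\mathbf u_i\mathbf v_i^{\mathsf T},\qquad \mathbf A_i=\mathbf H_1\cdots\mathbf H_i,\qquad \mathbf A_0=\mathbf I.$$

Say that hinge $i$ *moves* all rows and columns after $a_i$, and also all columns adjacent to a row $n\ge a_i+r$. It moves nothing at or before $a_i-L$. The hinges moving a given row or column therefore form a set $\{1,\dots,j\}$, and we call $j$ its level. When the $\mathbf H_i$ are invertible, define $\Psi_{\mathbf s}$ by

$$\boldsymbol\xi_t\mapsto\mathbf A_j\boldsymbol\xi_t,\qquad \mathbf e_n\mapsto\mathbf A_j^{-\mathsf T}\mathbf e_n\qquad\text{at level }j.$$

This preserves (3) on edges whose ends have the same level. On any other edge, the levels are $i-1$ and $i$ for some $i$. If hinge $i$ moves only the row, then $a_i<n<a_i+r$, so $\mathbf e_n^{\mathsf T}\mathbf H_i=\mathbf e_n^{\mathsf T}$. If it moves only the column, then $t\in\mathcal C_i$, so $\mathbf H_i\boldsymbol\xi_t=\boldsymbol\xi_t$. In both cases (3) is preserved.

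*Producing the reflection.* Extend $\mathbf q_1=\mathbf q$ to an orthonormal basis. Assign the hinges bijectively to the pairs $(j,k)\in\{1,\dots,r\}^2$, with the first hinge assigned to $(1,1)$. Using the remaining basis vectors in each cross product, choose a configuration $\mathbf z^\circ$ with

$$\mathbf u_1\mathbf v_1^{\mathsf T}=\mathbf q\mathbf q^{\mathsf T},\qquad \mathbf u_i\mathbf v_i^{\mathsf T}=\pm\mathbf q_j\mathbf q_k^{\mathsf T}. \tag{9}$$

Also set $\boldsymbol\xi_t=\mathbf q$ at both ends of $\mathcal I$. At $\mathbf s^\circ=(-2,0,\dots,0)$ we have $\mathbf A_J=\mathbf R$. The derivatives $\partial\mathbf A_J/\partial s_i=\pm\mathbf q_j\mathbf q_k^{\mathsf T}$ form a basis of the $r\times r$ matrices. The implicit function theorem gives a smooth solution $\mathbf s(\mathbf z)$ of $\mathbf A_J=\mathbf R$ near $\mathbf z^\circ$. The map $\Phi(\mathbf z)=\Psi_{\mathbf s(\mathbf z)}(\mathbf z)$ has properties 1 and 2.

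*Inverting the map.* Multiplying the arguments of a cross product by an invertible $\mathbf A$ multiplies the result by $\det(\mathbf A)\mathbf A^{-\mathsf T}$. At $\mathbf z'=\Phi(\mathbf z)$, this gives

$$\mathbf u_i'\mathbf v_i'^{\mathsf T}=\mathbf A_{i-1}\mathbf u_i\mathbf v_i^{\mathsf T}\mathbf A_{i-1}^{-1}.$$

Set $s_i'=-s_i/(1+s_i\mathbf v_i^{\mathsf T}\mathbf u_i)$. Then $\mathbf H_i'=\mathbf A_{i-1}\mathbf H_i^{-1}\mathbf A_{i-1}^{-1}$, and by induction $\mathbf A_i'=\mathbf A_i^{-1}$. Hence $\Psi_{\mathbf s'}(\mathbf z')=\mathbf z$ and $\mathbf A'_J=\mathbf R$.

At $\mathbf z^\circ$ we have $\mathbf s'=\mathbf s^\circ$, and (9) also holds at $\Phi(\mathbf z^\circ)$. Local uniqueness in the implicit function theorem makes $\mathbf s'$, and hence $\mathbf z$, a smooth function of $\mathbf z'$. So $\Phi$ is a diffeomorphism on a neighborhood $\mathcal O_1$ of $\mathbf z^\circ$.

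Shrink $\mathcal O_1$ so that $\mathbf q^{\mathsf T}\boldsymbol\xi_t>0$ at both ends of $\mathcal I$. These two signs distinguish the four sets $\mathcal O_1$, $\Phi(\mathcal O_1)$, $\mathbf R\mathcal O_1$, and $\mathbf R\Phi(\mathcal O_1)$. Let $\mathcal O$ be their union. Define $\iota$ as $\Phi$ and $\Phi^{-1}$ on the first two sets, and by conjugation with $\mathbf R$ on the other two. ■

Under A2, call $\mathbf R$ *admissible* if it commutes with both $\mathrm{diag}(\sigma^2_{x,k})_{k\le r}$ and $\boldsymbol\Lambda=\mathrm{diag}(\sigma^2_{\nu,k})_{k\le r}$. Coordinate reflections are always admissible. Let $\delta_T(\mathbf R)$ be the total variation distance between the laws of $(\mathcal V,(\mathbf z_n)_{n\ge T})$ and $(\mathcal V,(\mathbf R\mathbf z_n)_{n\ge T})$.

*Theorem 3:* Let A2 hold, let the schedule be periodic with a hinge, and let the iterates be bounded in probability. Then $\delta_T(\mathbf R)\to0$ for every admissible reflection, and the schedule restores privacy.

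*Proof:* Condition on the coalition's data and the leak. For a finite horizon $T'\ge T>n_0$, the configuration $\mathbf z=(\mathbf z_n)_{n_0<n\le T'}$ has density

$$p(\mathbf z)=\prod_{n}\varphi_x(\boldsymbol\xi_n)\,\varphi_\nu(\mathbf e_n-\boldsymbol\Xi_n\tilde{\mathbf w}_n),\qquad \boldsymbol\Xi_n=[\boldsymbol\xi_n,\dots,\boldsymbol\xi_{n-L+1}]. \tag{10}$$

Here $\varphi_x,\varphi_\nu$ are $\mathbf R$-invariant Gaussian densities, and $\tilde{\mathbf w}_n$ depends on $\mathbf z$ only through (3).

*Local transformations.* Let $\mathcal I_1,\mathcal I_2,\dots$ be consecutive translates of $\mathcal I$ by multiples of its length, all after $n_0$. Call block $b$ *active* if $\mathbf z_{\mathcal I_b}\in\mathcal O$. In that case, let $\mathcal T_b$ apply $\iota$ to the block and $\mathbf R$ to everything after it. Otherwise, let $\mathcal T_b$ do nothing.

Edges span fewer than $L$ rounds, so Lemma 2 shows that the involution $\mathcal T_b$ preserves (3), and hence all iterates. In (10), it can change only the factors belonging to $\mathcal I_b$ after its first $L$ rounds. On the active set,

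$$\rho_b=\frac{p(\mathcal T_b\mathbf z)\,|\det d\mathcal T_b(\mathbf z)|}{p(\mathbf z)}$$

is therefore a positive continuous function of $\mathbf z_{\mathcal I_b}$ and $(\mathbf w_n)_{n\in\mathcal I_b}$. This function is the same for all $b$ and is unchanged when $\mathbf z_{\mathcal I_b}$ is multiplied by $\mathbf R$. Put $\omega_b=\min\{1,\rho_b\}$ on the active set and $\omega_b=0$ elsewhere. Then $\omega_b$ is invariant under $\mathcal T_{b'}$ for $b'\ne b$.

*Cancellation.* Let $f$ be a $[0,1]$-valued function of the conditioned variables, the products (3) up to round $T'$, and $\mathbf z_T,\dots,\mathbf z_{T'}$. Let $\Delta$ be $f$ minus its value with these last arguments multiplied by $\mathbf R$. If block $b$ ends before $T$, then $\Delta\circ\mathcal T_b=-\Delta$ on its active set. On that set, the measure

$$\omega_b\,p(\mathbf z)\,d\mathbf z=\min\{p(\mathbf z),\ p(\mathcal T_b\mathbf z)|\det d\mathcal T_b(\mathbf z)|\}\,d\mathbf z$$

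is $\mathcal T_b$-invariant. It follows that $\mathrm E[\Delta\,\omega_b\prod_{b'<b}(1-\omega_{b'})]=0$.

Summing over the $m$ blocks that end before $T$ gives $\mathrm E\Delta=\mathrm E[\Delta\prod_{b\le m}(1-\omega_b)]$. Now remove the conditioning and let $T'\to\infty$. Since $|\Delta|\le1$,

$$\delta_T(\mathbf R)\le\mathrm E\prod_{b\le m}(1-\omega_b). \tag{11}$$

*Recurrence.* Let $G_b$ be the event that the iterate at the start of block $b$ and all agents' preceding $L-1$ samples are bounded by $\kappa$. Fix a closed ball of positive radius in $\mathcal O$. Let $G'_b$ be the event that $G_b$ holds, $\mathbf z_{\mathcal I_b}$ lies in this ball, and the coalition's inputs and noises in the block are bounded by $1$.

On $G'_b$, the iterates in the block lie in a compact set independent of $b$. Hence $\omega_b\ge c_\kappa>0$, and the block's factors in (10) are bounded below. On $G_b$, the conditional probability of $G'_b$ given all earlier data is therefore at least some $c'_\kappa>0$.

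By Lévy's conditional Borel–Cantelli lemma, $G'_b$ occurs infinitely often almost surely on the event that $G_b$ does. That event has probability at least $\inf_b\Pr(G_b)$, which tends to $1$ as $\kappa\to\infty$. Thus $\sum_b\omega_b=\infty$ almost surely, and (11) tends to zero.

*The MSE.* Let $\mathbf R$ negate coordinate $k$, and put $\hat x=\mathrm E[x_{k,t}\mid\mathcal V]$. The product $\hat x\,x_{k,t}$ has means $\pm\mathrm E\hat x^2$ under the two laws defining $\delta_t(\mathbf R)$. Its second moment is at most $3\sigma_{x,k}^4$ under each. The Cauchy–Schwarz inequality gives $\mathrm E\hat x^2\le\sigma_{x,k}^2\sqrt{3\delta_t(\mathbf R)}$. Hence $\mathcal E_{k,t}=\sigma^2_{x,k}-\mathrm E\hat x^2\to\sigma^2_{x,k}$. ■

The cancellation step adapts the principle that a symmetry with bounded interface cost cannot be broken in one dimension [21]. Lemma 2 supplies such an interface despite the exact constraints (3).

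*Remark 2:* If the honest agents have equal input variances and equal noise variances, all reflections are admissible. They generate the orthogonal group, so $\delta_T\to0$ for every orthogonal matrix. Averaging over this group shows that the direction of $\boldsymbol\xi_t$ becomes uniform and independent of $\mathcal V$. With unequal variances, Theorem 3 restores the MSE, but it does not exclude good estimates of $|x_{k,t}|$.

*Theorem 4:* Let A2 hold, let $L/2\le L'\le L$ with $L'<L/2+r$, and let $\mu\le\mu_0$. Then Algorithm 1 satisfies (5) and restores privacy. If $L'=\lceil L/2\rceil$, then for every admissible $\mathbf R$ and every odd multiple $a\ge n_0+L$ of $L$,

$$\delta_{a+1}(\mathbf R)\le C\big(\mu+e^{-c\mu a}\|\tilde{\mathbf w}_1\|^2\big)^{1/2}. \tag{12}$$

*Proof:* The first assertion follows from (4) and Theorems 1 and 3.

For the second, put $t_0=a-L+L'$. Since $2L'\le L+1$, rows $n\le a$ meet only columns $t\le t_0$, and later rows meet only later columns. Let $\mathcal T$ multiply $\boldsymbol\xi_t$ for $t>t_0$ and $\mathbf e_n$ for $n>a$ by $\mathbf R$. This orthogonal involution preserves $\mathcal V$.

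In (10), only the noise factors with $t_0<n<t_0+L$ change. Up to multiplication by $\mathbf R$, the argument $\boldsymbol\nu_n=\mathbf e_n-\boldsymbol\Xi_n\tilde{\mathbf w}_n$ becomes $\boldsymbol\nu_n+\mathbf d_n$. Here $\mathbf d_n$ is independent of $\boldsymbol\nu_n$, and $\|\mathbf d_n\|\le2\|\boldsymbol\Xi_n\|\|\tilde{\mathbf w}_n\|$. Uniformly in the horizon,

$$\mathrm E\log\frac{p(\mathbf z)}{p(\mathcal T\mathbf z)}=\frac12\sum_n\mathrm E[\mathbf d_n^{\mathsf T}\boldsymbol\Lambda^{-1}\mathbf d_n]\le C\max_{t_0<n<t_0+L}\|\tilde{\mathbf w}_n\|_4^2.$$

Pinsker's inequality and (5) give (12). ■

Theorems 2 and 4 together prove (1). By (12), at a saving of one half and in steady state, a single switch already brings $\delta_T$ down to $O(\sqrt\mu)$.

### C. Circular Shifts and PPDL

*Theorem 5:* For the unit circular shift, let $\lambda$ be the smallest number of elements of $\mathcal S_0$ among $L-r$ cyclically consecutive positions, with $\lambda=0$ if $L\le r$.

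1. Under A1, if $\lambda\ge r$, then at least $L'$ of every $L$ consecutive columns are known.
2. Under A2 and $\mu\le\mu_0$, if $\lambda<r$, then the schedule restores privacy.

*Proof:* Row $n$ meets column $t$ exactly when $0\le n-t<L$ and $(-t\bmod L)\in\mathcal S_0$. Call columns satisfying the second condition *used*. The columns adjacent both to a row $n\le a$ and to a row $n\ge a+r$ are the used columns in $[a+r-L+1,a]$. Their number has minimum $\lambda$ over $a$, and each meets all rows $a,\dots,a+r$.

If $\lambda<r$, there is a hinge, and Theorems 1 and 3 apply. If $\lambda\ge r$, peeling passes from rows $a,\dots,a+r-1$ through these columns to row $a+r$. By induction all rows are known, and hence so are all used columns. ■

The peeling step is an instance of staircase completion [13]. The converse is stronger than nonuniqueness of the completion, since the MSE returns to its maximum.

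Every mask has $\lambda\ge L'-r$, and a contiguous mask has $\lambda=\max\{0,L'-r\}$. The largest budget for unit shifts is therefore exactly $\min\{L,2r-1\}$. In particular, under A2 and for small $\mu$, full aggregation restores privacy if and only if $L<2r$. Above this threshold, a much smaller leak suffices.

*Corollary 1:* Let A1 hold with square-integrable inputs, and let $L\ge2r$. Consider a protocol whose iterates converge in probability to those of (2) with $\mathbf S_n=\mathbf I$ as its number $M$ of consensus iterations grows. An HBC adversary holding $r$ consecutive samples of one honest agent can estimate any fixed later sample of that agent with MSE tending to zero as $M\to\infty$.

*Proof:* Form $\mathbf G_t=[g_{t+i,t-j}]$ and $\mathbf g_t=[g_{t+i,t}]$ for $0\le i<r$ and $1\le j\le r$. For $t<1$, use rows $1,\dots,r$ in place of $t,\dots,t+r-1$. All these entries are published. By (3), $\mathbf G_t$ is almost surely invertible, and $\boldsymbol\xi_t=[\boldsymbol\xi_{t-1},\dots,\boldsymbol\xi_{t-r}]\mathbf G_t^{-1}\mathbf g_t$. Its $k$th coordinate is

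$$x_{k,t}=[x_{k,t-1},\dots,x_{k,t-r}]\,\mathbf G_t^{-1}\mathbf g_t. \tag{13}$$

Finitely many applications of (13) define an estimator that is almost surely continuous at the exact iterates. Applied to the protocol's iterates, it converges in probability. Clip it at $\pm\kappa$, and let $M\to\infty$ and then $\kappa\to\infty$. ■

*Remark 3:* Corollary 1 covers both PPDL algorithms whenever their consensus stage is asymptotically exact, regardless of the noise variance, decomposition, or $L'$. It does not contradict the formulas of [5], which concern a single consensus run.

## VI. Numerical Examples

The table evaluates the proved bounds on the largest $L'$ that restores privacy.

| $L$ | $r$ | Best unit shift | Algorithm 1 achieves | No schedule exceeds |
|---|---|---|---|---|
| 32 | 49 | 32 | 32 | 32 |
| 32 | 16 | 31 | 31 | 31 |
| 1024 | 49 | 97 | 560 | 732 |
| 1024 | 9 | 17 | 520 | 552 |

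The first row uses the dimensions simulated in [5], with 50 agents and one adversary. There, ideal full aggregation restores privacy. The second row shows that this fails once 34 agents collude. In the third row, a unit shift must withhold over 90% of the entries, whereas Algorithm 1 withholds about 45%.

## VII. Conclusions

For delay-line LMS with exact aggregates, privacy can return after a leak only if the per-round budget is below $(L+9r)/2$. With white Gaussian data, a small step size, and ideal aggregation, a two-mask schedule achieves recovery for every budget $L'\le L$ in $[L/2,\,L/2+r)$.

The coefficient of $r$ remains open between $1$ and $9/2$. The reconstruction in Theorem 2 is information-theoretic, and no efficient decoder is claimed for it. The bound does not cover aggregates with persistent noise or schedules that occasionally drop below the stated budget.
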